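# A Cube-Root Law for the Optimality Tolerance in the Unrelated Parallel Machine Total Weighted Completion Time Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bülbül and Şen solve an exact formulation for the total weighted completion time on $m$ unrelated machines by Benders decomposition, stopping once the relative gap is below a tolerance $\varepsilon$. They observe that the effort depends far more on $m$ than on the number of jobs or the processing times. We ask how much effort a given tolerance requires, and show that the answer is governed by $m\varepsilon^{-1/3}$. A solution within a factor $1+\varepsilon$ of the optimum can be computed in time $2^{O(m\varepsilon^{-1/3}\log(m/\varepsilon))}$ times a polynomial in the input length. Under the Gap Exponential Time Hypothesis, this exponent is optimal up to the logarithmic factor. Under the ordinary Exponential Time Hypothesis, the power $1/3$ cannot be lowered for any fixed $m\ge2$. Our reduction also proves that the problem is strongly $\mathcal{NP}$-hard on two machines. Finally, and without any hypothesis, the Benders master problem needs $2^{\Omega(\varepsilon^{-1/2})}$ cuts in the worst case, whichever dual solutions of the transportation subproblems are used.

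**Keywords:** unrelated parallel machines; weighted completion time; Benders decomposition; approximation scheme; strong $\mathcal{NP}$-hardness; exponential time hypothesis.

---

## 1. Introduction

This paper determines the price of accuracy in minimizing the total weighted completion time on unrelated parallel machines. In this problem, *Rm-TWCT*, each job $j$ in a set $J$ of $n$ jobs has a positive integer weight $w_j$ and needs a positive integer time $p_{jk}$ if it is placed on machine $k\in\{1,\dots,m\}$. There are no release dates and no preemptions, and the objective is $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$. Once the jobs are partitioned among the machines, each machine follows the weighted shortest processing time (WSPT) rule (Smith, 1956). We write OPT for the optimal cost and $|I|$ for the input length, and we assume $m\geq 2$.

Bülbül and Şen (2017) give an exact formulation $(\mathbf{TR-A})$ of pseudo-polynomial size, in which each machine is represented by a transportation problem. Their Benders algorithm, run with a relative tolerance of $10^{-3}$, is nearly indifferent to $n$ and to the range of the processing times, but it slows down sharply as $m$ grows. This suggests a question. *How much work does it take to solve $(\mathbf{TR-A})$ within a tolerance $\varepsilon$, as a function of $m$ and $\varepsilon$, and can Benders cuts attain that rate?*

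We obtain three results.

1. Time $2^{O(m\varepsilon^{-1/3}\log(m/\varepsilon))}|I|^{O(1)}$ suffices (Theorem 3.1).
2. Under the Gap Exponential Time Hypothesis (Gap-ETH), a factor $2^{\Omega(m\varepsilon^{-1/3})}$ is necessary for every $m\ge2$. Under the Exponential Time Hypothesis (ETH), the power $1/3$ cannot be lowered. Moreover, the problem is strongly $\mathcal{NP}$-hard for $m=2$. Hence, despite its pseudo-polynomial formulation, it has neither a pseudo-polynomial algorithm nor a fully polynomial time approximation scheme (FPTAS) unless $\mathcal P=\mathcal{NP}$ (Theorem 4.1).
3. On some two-machine instances, the master problem needs $2^{\Omega(\varepsilon^{-1/2})}$ Benders cuts, however they are strengthened within the dual subproblems (Proposition 2.1).

The first two results both rest on the dual prices of the transportation problems. The WSPT orders of different machines may be entirely unrelated, but the prices at an optimal partition place all jobs on one common time axis. Along this axis, the machines disagree only within narrow bands and on a few exceptional jobs. Cutting each band into $O(T)$ cells and ignoring the order inside a cell causes a relative error of only $O(T^{-3})$, which explains the cube root. Conversely, an arbitrary satisfiability problem can be hidden in a narrow range of prices.

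We close the introduction by relating these results to earlier work. The problem is $\mathcal{NP}$-hard on two identical machines (Bruno et al., 1974). On a fixed number of identical machines, it has a pseudo-polynomial algorithm (Lawler and Moore, 1969) and an FPTAS (Sahni, 1976); see Hermelin et al. (2025) and Bringmann et al. (2026) for recent upper and lower bounds. These algorithms depend on a WSPT order shared by all machines. When $m$ is part of the input, identical and uniform machines admit efficient approximation schemes (Skutella and Woeginger, 2000; Epstein and Levin, 2014). Unrelated machines are then APX-hard (Hoogeveen et al., 2001), and research concentrates on constant factors (e.g., Skutella, 2001; Tong and Xu, 2026).

For a fixed number of unrelated machines, the closest results are the polynomial time approximation schemes of Afrati et al. (1999, 2000). We know of no earlier scheme with running time $2^{o(1/\varepsilon)}|I|^{O(1)}$, and of no earlier proof that excludes an FPTAS. The closest hardness result that we know is due to Chen et al. (2026), who use the quadratic form of the objective to prove strong $\mathcal{NP}$-hardness of a single-machine problem with modes and tails. The tails provide linear costs that can be chosen freely, and *Rm-TWCT* has no such freedom. Nearly tight bounds for approximation schemes were obtained for the makespan by Chen et al. (2018).

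Several of our tools are known. The sum-of-squares form of the objective appears in Goemans and Williamson (2000) and Skutella (2001). Its inner product structure, and the proportional sharing completion times that we call $D_j$, are used by Cole et al. (2015). The trimming of dynamic programming states follows Sahni (1976) and Woeginger (2000). Our preprocessing adapts the geometric partitioning of Skutella and Woeginger (2000). The midpoint argument of Proposition 2.1 is of the kind used for outer approximation by Hijazi et al. (2014).

Section 2 studies the prices and the cuts. Section 3 presents the algorithm, Section 4 proves the matching lower bound, and Section 5 concludes.

## 2. Prices and Cuts for (TR − A)

Let $H=\lceil\sum_j\max_kp_{jk}/m\rceil+\max_{j,k}p_{jk}$ and $c_{jkt}=\frac{w_j}{p_{jk}}\left(t+\frac{p_{jk}}2-\frac12\right)$ for $t=1,\dots,H$. The formulation is

$$
(\mathbf{TR-A})\qquad \min\Big\{\sum_{j,k,t}c_{jkt}x_{jkt}\ :\ \sum_tx_{jkt}=p_{jk}y_{jk},\ \ \sum_jx_{jkt}\le1,\ \ \sum_ky_{jk}=1,\ \ x\ge0,\ y\text{ binary}\Big\}.
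$$

Its optimal value is OPT (Bülbül and Şen, 2017, Theorem 2.1). We call a binary $y$ with $\sum_ky_{jk}=1$ a *job partition*, and write $J_k=\{j:y_{jk}=1\}$. A *Benders cut* for machine $k$ is an inequality

$$
\eta_k\ge\sum_jp_{jk}u_jy_{jk}+\sum_tv_t,\qquad\text{where } u_j+v_t\le c_{jkt}\text{ and }v_t\le0\text{ for all }j,t. \tag{1}
$$

The relaxed master problem $(\mathbf{RMP})$ minimizes $\sum_k\eta_k$ over the job partitions, subject to a collection of such cuts. It also contains the load constraints $m\sum_jp_{jk}y_{jk}\le\sum_j\max_lp_{jl}+\sum_{l\ne k}\max_jp_{jl}$.

The next two lemmas allow arbitrary positive real data. Put $a_{jk}=p_{jk}/w_j$, so that WSPT sorts the jobs by non-decreasing $a_{jk}$. For $y\in[0,1]^{n\times m}$ and $s\geq0$, define

$$
W_k(s)=\sum_{j:\,a_{jk}>s}w_jy_{jk},\qquad z_k(y)=\frac12\sum_jw_jp_{jk}y_{jk}+\frac12\|W_k\|^2, \tag{2}
$$

where the norm is that of $L^2(0,\infty)$.

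**Lemma 2.1** *For a job partition $y$, the WSPT cost of machine $k$ is $z_k(y)$. Moreover, for any step function $V$ of bounded support and $\Psi(a)=\int_0^aV(s)\,ds$,*

$$
z_k(y)=\sum_jw_j\Big(\Psi(a_{jk})+\frac{p_{jk}}2\Big)y_{jk}-\frac12\|V\|^2+\frac12\|W_k-V\|^2. \tag{3}
$$

*Proof.* If $i$ precedes $j$ on machine $k$, the pair contributes $w_jp_{ik}=w_iw_ja_{ik}$. The WSPT cost is therefore

$$
\sum_{j\in J_k}w_jp_{jk}+\sum_{\{i,j\}\subseteq J_k,\ i\neq j}w_iw_j\min(a_{ik},a_{jk}). \tag{4}
$$

This equals (2), because $\|W_k\|^2=\sum_{i,j\in J_k}w_iw_j\min(a_{ik},a_{jk})$. To obtain (3), expand $\|W_k-V\|^2$ and use $\langle W_k,V\rangle=\sum_jw_j\Psi(a_{jk})y_{jk}$. □

Now fix an optimal job partition. Let $k(j)$ be the machine of job $j$, and abbreviate $p_j=p_{j,k(j)}$ and $a_j=a_{j,k(j)}$. Define

$$
\Phi_k(a)=\sum_{i\in J_k}w_i\min(a_i,a),\qquad D_j=\Phi_{k(j)}(a_j),\qquad U_j=\min_l\big(\Phi_l(a_{jl})+p_{jl}\big).
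$$

Each $\Phi_k$ is concave and non-decreasing, with $\Phi_k(0)=0$. These quantities express the dual prices in units of time: the closed-form dual solution of Bülbül and Şen can be written as $u_j=\frac{w_j}{p_j}\left(D_j+\frac{p_j}2-\frac12\right)$ for $j\in J_k$. The useful feature of $U_j$ is that it can be computed from the functions $\Phi_l$ without knowing $k(j)$.

**Lemma 2.2** *An optimal job partition satisfies:*

*(a) $\sum_jw_jD_j\le2\,\mathrm{OPT}$;*

*(b) $\sum\{p_j:j\in J_k,\ D_j\le t\}\le t$ for all $k$ and $t\geq0$;*

*(c) $D_j\le U_j\le D_j+p_j$ for all $j$.*

*Proof.* Part (a) follows from $\sum_jw_jD_j=\sum_k\|W_k\|^2$. For (b), let $j$ be a job in the sum with the largest $a_j$. Every job $i$ in the sum contributes $p_i$ to $D_j$, and $D_j\le t$.

For (c), expression (4) shows that removing $j$ from its machine saves $w_jD_j$, while inserting it on a machine $l\ne k(j)$ costs $w_j(\Phi_l(a_{jl})+p_{jl})$. By optimality, $D_j\le\Phi_l(a_{jl})+p_{jl}$. The term $l=k(j)$ in the definition of $U_j$ equals $D_j+p_j$. □

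### 2.1 The Number of Benders Cuts

The quadratic term in (2) limits the number of job partitions at which a single cut can be nearly tight.

**Proposition 2.1** *Let $0<\varepsilon\le1/256$ and $g=\lfloor1/(16\sqrt\varepsilon)\rfloor$. There is an instance with two machines and $2g$ jobs for which every $(\mathbf{RMP})$ with optimal value at least $(1-\varepsilon)\mathrm{OPT}$ contains at least $e^{g/8}$ cuts of the form (1).*

*Proof.* Take $w_j=1$ and $p_{j1}=p_{j2}=2j$ for $j=1,\dots,2g$. Then $\mathrm{OPT}\le16g^3$. Consider the $2^g$ job partitions that separate each pair $\{2i-1,2i\}$. They satisfy the load constraints. They are also optimal by (2), because $W_1+W_2$ is a fixed integer-valued function and they achieve $|W_1-W_2|\le1$ everywhere. If two of them, $y$ and $y'$, differ on $d$ pairs, then $\|W_1-W_1'\|^2=2d$.

Let $\bar y=(y+y')/2$. The amounts $p_{j1}\bar y_{j1}$ are integers, and they fit into the horizon. Process them consecutively in WSPT order. With $S_j=\sum_{i<j}p_{i1}\bar y_{i1}$, this solution of the transportation problem costs

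$$
\sum_jw_j\bar y_{j1}\Big(S_j+\frac{p_{j1}\bar y_{j1}}2+\frac{p_{j1}}2\Big)=z_1(\bar y).
$$

By weak duality, the right-hand side $h$ of any cut for machine 1 satisfies $h(\bar y)\le z_1(\bar y)$. Since $h$ is affine, the parallelogram law gives

$$
h(y)+h(y')\le2z_1(\bar y)=z_1(y)+z_1(y')-\frac d2. \tag{5}
$$

Suppose that the value of $(\mathbf{RMP})$ is at least $(1-\varepsilon)\mathrm{OPT}$. The cuts for machine 2 never exceed $z_2$ at our $2^g$ partitions. Hence each of these partitions is *covered* by a cut for machine 1, in the sense that $h(y)\ge z_1(y)-\varepsilon\,\mathrm{OPT}$. By (5), two partitions covered by the same cut satisfy $d\le64\varepsilon g^3\le g/4$. By Hoeffding's inequality, a Hamming ball of radius $g/4$ in $\{0,1\}^g$ has at most $2^ge^{-g/8}$ points. The bound follows. □

## 3. Solving (TR − A) within a Tolerance via Dynamic Programming

We first treat *normalized* instances. In these, all $w_j$ and $p_{jk}$ are rationals in $[1,\Lambda]$, and $\Lambda\ge\max(n,4)$. Put $L=\log_2\Lambda$. Fix an integer $T\ge2$, and define

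$$
t_r=\tfrac12(1+2/T)^r,\qquad r=0,1,\dots
$$

Let $R=O(TL)$ be the least index with $t_R\ge2\Lambda^2$. For the optimal partition of Section 2, we have $t_0<1\le D_j\le U_j\le t_R$.

The algorithm does not know the values $U_j$, but it can enumerate good approximations of their level sets. Let

$$
G=\{0\}\cup\big\{(1+1/T)^i/\Lambda:\ 0\le i\le\lceil2\log_{1+1/T}\Lambda\rceil\big\}.
$$

For $1\le r\le R$ and $\theta\in G^{m\times T}$, define

$$
F(r,\theta)=\Big\{j:\ a_{jl}\le\theta_{li}\ \text{ and }\ p_{jl}\le\frac{T-i+1}{T}\,t_r\ \text{ for some }l,i\Big\}.
$$

Let $\mathcal F$ consist of these sets and the empty set. Then $|\mathcal F|\le(TL)^{O(mT)}$.

**Lemma 3.1** *There is a chain $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_R=J$ in $\mathcal F$ such that*

$$
\{j:U_j\le t_r\}\subseteq F_r\subseteq\{j:U_j\le t_{r+1}\},\qquad r=0,\dots,R. \tag{6}
$$

*Proof.* The empty set satisfies (6) for $r=0$. Fix $r\ge1$ and write $t=t_r$. For each $l$ and $i$, take the largest ratio $a_{jl}$, $j\in J$, with $\Phi_l(a_{jl})\le it/T$, and round it up to an element $\theta_{li}$ of $G$. If there is no such ratio, put $\theta_{li}=0$. Concavity gives $\Phi_l(\theta_{li})\le(1+1/T)\,it/T$. Set $F_r=F(r,\theta)$.

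Suppose that $U_j\le t$, with the minimum attained on machine $l$. Let $i=\max\{1,\lceil T\Phi_l(a_{jl})/t\rceil\}$, which is at most $T$. Then $a_{jl}\le\theta_{li}$ and $p_{jl}\le t-(i-1)t/T$, so $j\in F_r$. Conversely, if $j\in F_r$, then for some $i\le T$,

$$
U_j\le\Big(1+\frac1T\Big)\frac{it}T+\frac{T-i+1}T\,t\le\Big(1+\frac2T\Big)t.
$$

This proves (6), which in turn implies that the sets are nested and that $F_R=J$. □

The *band* $b$ of machine $k$ is the set of jobs $j\in J_k$ with $t_{b-1}<D_j\le t_b$. It is a consecutive part of the WSPT sequence. The next lemma is the source of the exponent $1/3$.

**Lemma 3.2** *Every band can be divided into at most $3T$ consecutive cells so that arbitrary reorderings inside all cells increase the total cost by at most $16\,\mathrm{OPT}/T^3$.*

*Proof.* Number the jobs of a band $1,\dots,q$ in WSPT order. Put $\Omega_i=w_i+\dots+w_q$, $\Omega=\Omega_1$, and $\Omega_{q+1}=0$. Define

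$$
\chi_i=\Big\lceil T\,\frac{D_i-t_{b-1}}{t_b-t_{b-1}}\Big\rceil,\qquad g_i=\Big\lceil T\sqrt{\Omega_i/\Omega}\Big\rceil .
$$

The cells are the maximal segments on which the triple $(\chi_i,g_i,g_{i+1})$ is constant. Each coordinate is monotone. The three coordinates change at most $T-1$, $T-1$, and $T$ times, respectively, so there are at most $3T$ cells.

Consider a cell $\{f,\dots,e\}$ with $f<e$. Then $g_f=\dots=g_{e+1}=g$ for some $g\in\{1,\dots,T\}$. Its weight $\omega=\Omega_f-\Omega_{e+1}$ satisfies

$$
\frac{\omega}{\Omega_f}\le1-\frac{(g-1)^2}{g^2}\le\frac2g.
$$

Reversing the order of a pair $i<j$ costs $w_iw_j(a_j-a_i)$. Any reordering of the cell therefore costs at most $\sum_{i=f}^ew_iA_i$, where

$$
A_i=\sum_{i<j\le e}w_j(a_j-a_i)\le\omega(a_e-a_i).
$$

Retaining only the jobs $i+1,\dots,q$ in the difference $D_e-D_i$, we obtain

$$
D_e-D_i\ge A_i+\Omega_{e+1}(a_e-a_i)\ge A_i\,\Omega_f/\omega.
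$$

Since $\chi_i=\chi_e$, we also have $D_e-D_i\le2t_{b-1}/T^2$. Hence $A_i\le4t_{b-1}/(gT^2)$.

The jobs with $g_i=g_{i+1}=g$ have total weight at most $\Omega\,(g^2-(g-1)^2)/T^2\le2g\Omega/T^2$. The loss in the band is thus at most

$$
\sum_{g=1}^T\frac{2g\Omega}{T^2}\cdot\frac{4t_{b-1}}{gT^2}=\frac{8\,\Omega\,t_{b-1}}{T^3}\le\frac8{T^3}\sum_{i=1}^qw_iD_i .
$$

Sum over all bands and apply Lemma 2.2(a). □

Form a *list* of all jobs by writing down $F_1\setminus F_0,\ F_2\setminus F_1,\dots$, each set in the order of the original job indices. Given a schedule and a job set $X$, a *run* of $X$ is a maximal consecutive sequence of jobs of $X$ on one machine.

**Proposition 3.1** *There is a schedule $\sigma$ of cost at most $(1+16/T^3)\mathrm{OPT}$ in which every interval of the list has at most $K=20T$ runs on each machine.*

*Proof.* Start from the optimal schedule, and sort every cell according to the list. Lemma 3.2 bounds the cost.

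Let $X$ be an initial segment of the list, with $F_{r-1}\subseteq X\subseteq F_r$, and fix a machine. There are three kinds of bands.

- A job in a band $b\ge r+2$ has $U_j\ge D_j>t_{r+1}$. By (6), it is not in $X$.
- In the bands $r-1$, $r$, and $r+1$, the set $X$ meets each cell in an initial segment. These bands contribute at most $9T$ runs.
- A job in a band $b\le r-2$ that is not in $X$ has $U_j>t_{r-1}$ and $D_j\le t_{r-2}$. By Lemma 2.2(c), $p_j>t_{r-1}-t_{r-2}=2t_{r-2}/T$. By Lemma 2.2(b), there are fewer than $T/2$ such jobs. These bands contribute at most $T$ runs.

Thus $X$ has at most $10T$ runs. An interval is a difference $X'\setminus X$ of two initial segments. Each of its runs begins at the start of a run of $X'$ or directly after a run of $X$, so it has at most $20T$ runs. □

Proposition 3.1 plays the role that the common WSPT order plays for identical machines. A dynamic program can follow the list while it stores $K$ runs per machine.

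**Proposition 3.2** *For $0<\varepsilon\le1$, a normalized instance can be solved within a factor $(1+\varepsilon)e^\varepsilon$ using $n\,(L/\varepsilon)^{O(m\varepsilon^{-1/3})}$ arithmetic operations.*

*Proof.* Take $T=\lceil(16/\varepsilon)^{1/3}\rceil$. A *partial schedule* of $X\subseteq J$ gives each machine an ordered collection of at most $K$ nonempty job sequences, called *pieces*. Every job of $X$ occurs exactly once. Its *signature* records the total processing time $P$ and the total weight $W$ of every piece. It also records one number $Q$, the sum of the costs of the pieces when each is started at time zero. All nonzero entries lie in $[1,\Lambda^4]$.

Partial schedules of two disjoint sets are *combined* as follows. On each machine, interleave the two collections without changing their internal orders, and concatenate some consecutive pieces so that at most $K$ remain. There are at most $16^{mK}$ patterns for doing so. The two values of $Q$ are added. Concatenating a piece $(P,W)$ with a following piece $(P',W')$ creates the piece $(P+P',W+W')$ and adds $PW'$ to $Q$.

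Put $d^*=R+\lceil\log_2n\rceil$ and $\delta=\varepsilon/(2d^*)$. To *trim* a set of partial schedules, group them by their numbers of pieces on the machines and by the values $\lfloor\log_{1+\delta}x\rfloor$ of their signature entries $x$. Keep one member of each group. At most $(L/\varepsilon)^{O(mT)}$ members survive.

For a job set $X$, we compute a set $\mathcal A(X)$ recursively. If $|X|\le1$, it contains all partial schedules of $X$. Otherwise, split $X$ into halves $X_1,X_2$ by job index, form all combinations of $\mathcal A(X_1)$ and $\mathcal A(X_2)$, and trim.

Next, let $\mathcal B_0(\emptyset)$ contain the empty schedule, and let all other sets $\mathcal B_0(F)$ be empty. For $r=1,\dots,R$ and $F'\in\mathcal F$, obtain $\mathcal B_r(F')$ by trimming the set of all combinations of $\mathcal B_{r-1}(F)$ and $\mathcal A(F'\setminus F)$, over all $F\in\mathcal F$ with $F\subseteq F'$. The output is a cheapest member of $\mathcal B_R(J)$ with at most one piece per machine. If partial schedules are stored by pointers, the operation count is as claimed.

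For correctness, say that one partial schedule *$d$-approximates* another if the following hold:

- they have the same number of pieces on each machine;
- each of its entries $P$ and $W$ is at most $(1+\delta)^d$ times the corresponding entry of the other;
- its $Q$ is at most $(1+\delta)^{2d}$ times that of the other.

The concatenation formulas show that combining by the same pattern preserves this relation. Trimming increases $d$ by at most one.

For an interval $X$ of the list, let $\sigma|X$ be the partial schedule formed by its runs in the schedule $\sigma$ of Proposition 3.1. If $X$ and $Y$ are adjacent intervals, then $\sigma|(X\cup Y)$ is a combination of $\sigma|X$ and $\sigma|Y$. Every set in the recursion for $F_r\setminus F_{r-1}$ is an interval of the list. By induction, $\mathcal A(F_r\setminus F_{r-1})$ contains a $\lceil\log_2n\rceil$-approximation of $\sigma|(F_r\setminus F_{r-1})$. A second induction shows that $\mathcal B_r(F_r)$ contains an $(r+\lceil\log_2n\rceil)$-approximation of $\sigma|F_r$. The output therefore costs at most $(1+\delta)^{2d^*}\le e^\varepsilon$ times the cost of $\sigma$. □

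The dependence on the magnitude of the data is removed by the following lemma. Its proof uses standard ideas and is given in Appendix A.

**Lemma 3.3** *Let $0<\varepsilon\le1/2$. In time polynomial in $|I|$ and $1/\varepsilon$, solving Rm-TWCT within a factor $1+O(\varepsilon)$ reduces to solving $O(n\varepsilon^{-2})$ normalized instances within a factor $(1+\varepsilon)e^\varepsilon$. Each has $m$ machines, at most $n$ jobs, and $L=O(\varepsilon^{-2}\log(n/\varepsilon))$.*

**Theorem 3.1** *For every $m\ge2$ and rational $\varepsilon\in(0,1]$, a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $2^{O(m\varepsilon^{-1/3}\log(m/\varepsilon))}|I|^{O(1)}$. The hidden constants are absolute.*

*Proof.* Apply Lemma 3.3 and Proposition 3.2 with $\varepsilon$ divided by a suitable constant. All numbers involved have length polynomial in $|I|$ and $1/\varepsilon$. For $n\ge3$, the time is at most $((\ln n)/\varepsilon)^{s}|I|^{O(1)}$ with an integer $s=O(m\varepsilon^{-1/3})$. Since $(\ln n)^s\le s!\,n$, the claim follows. □

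## 4. Optimality of the Exponent

We use two hypotheses about 3-CNF formulas with $N_0$ clauses.

- ETH, in the form given by the sparsification lemma (Impagliazzo et al., 2001), states that satisfiability cannot be decided in time $O(2^{\rho N_0})$, for some $\rho>0$.
- Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) states that, for some $\rho,\delta_0>0$, this time does not even suffice to distinguish satisfiable formulas from those in which every truth assignment falsifies at least $\delta_0N_0$ clauses.

We pass through an orientation problem. A *network* is a bipartite multigraph with left and right vertices. Each right vertex $v$ has a positive integer *size* $\nu(v)$, which is also the size of every edge at $v$. Each vertex $v$ has a non-negative integer *demand* $b(v)$. An orientation of the edges *violates* $v$ if the total size directed into $v$ differs from $b(v)$. The network is *$\beta$-bounded* if all sizes, all demands, and the total size of the edges at each vertex are at most $\beta$.

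**Lemma 4.1** *There is a constant $\beta\ge5$ such that a 3-CNF formula with $N_0$ clauses can be transformed in polynomial time into a $\beta$-bounded network with $O(N_0)$ vertices and the following properties. If the formula is satisfiable, some orientation violates no vertex. If every truth assignment falsifies at least $f$ clauses, every orientation violates at least $f/\beta$ vertices.*

*Proof.* The construction of Papadimitriou and Yannakakis (1991) bounds the number of occurrences of each variable by a constant. It increases the size by a constant factor and preserves the minimum number of falsified clauses. By repeating literals, we may assume that each clause has exactly three literals and that each variable occurs at most $B$ times.

For a clause with literals $x_1,x_2,x_3$, introduce new variables $x_4,x_5$ and the two equations

$$
x_1+\dots+x_5=3,\qquad \bar x_1+\dots+\bar x_5=2 .
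$$

The two literals of any variable now occur equally often in the equations, say $d$ times each, where $1\le d\le B$. The network has three kinds of vertices.

- Each equation is a right vertex of size 1. Its demand is its right-hand side.
- Each variable is a right vertex of size $d$ and demand $d$.
- Each literal is a left vertex of demand $d$. It is joined to its variable, and to an equation for each of its $d$ occurrences.

This network is $\beta$-bounded for $\beta=\max(5,2B)$.

Call a literal *active* if the edge from its variable is directed into it. A literal vertex is not violated exactly when it is active and sends out all its other edges, or it is inactive and receives all its other edges. A variable vertex is not violated exactly when one of its two literals is active. A satisfying assignment extends to a solution of the equations, and activating the true literals gives an orientation without violations.

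Conversely, given any orientation, make a variable true when its positive literal is active. Consider a clause, and suppose that its first equation, its three literals, and their variables are not violated. The equation receives three edges, so it receives one from $x_1$, $x_2$, or $x_3$. That literal is active, and hence true. Every falsified clause can thus be charged to a violated vertex, and each vertex is charged at most $B$ times. □

The main step is to express a network through identity (3). Each edge becomes a job with the same price on two machines, so that only the terms $\|W_k-V\|^2$ depend on the partition. The difficulty is that equal prices force the weight of a job to deviate from the size of its edge, and these deviations accumulate along a machine. We cancel them with a mirror copy of the network.

**Proposition 4.1** *For fixed $\beta\ge5$, there is a constant $c>0$ with the following property. Suppose we are given a $\beta$-bounded network with at most $N$ vertices on each side, an integer $m$ with $2\le m\le N$, and a rational $\delta\in(0,1]$. In polynomial time, we can construct a number $\hat z$ and an instance with $m$ machines, $O(N)$ jobs, and integer data bounded by $(N/\delta)^{O(1)}$, such that:*

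*(a) if some orientation violates no vertex, then $\mathrm{OPT}\le\hat z$;*

*(b) if every orientation violates at least $8\delta N$ vertices, then $\mathrm{OPT}>\big(1+c\,\delta^5(m/N)^3\big)\hat z$.*

*Proof.* We first use rational data. Put

$$
q=2\Big\lceil\frac N{\lfloor m/2\rfloor}\Big\rceil,\qquad\lambda=\frac\delta{320\beta^3},\qquad\kappa=\frac{\beta^2}\lambda,\qquad\ell=\frac\lambda{2\kappa q^2}.
$$

Note that $mq\le8N$.

**Slots.** Designate $\lfloor m/2\rfloor$ left machines and $\lfloor m/2\rfloor$ right machines. A remaining machine is unused. Distribute the vertices among the machines of their side, $q/2$ per machine. Add isolated vertices of demand 0 as needed, with size 1 on the right.

Each used machine has slots $1,\dots,q$. Each of its vertices receives an odd slot $i$ and the *mirror slot* $i+1$. On a right machine, the vertices appear by non-increasing size, and $\nu_i$ denotes the size of the owner of slot $i$. Define

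$$
\begin{aligned}
&\psi_i=9\kappa q+i\lambda/q, && s_1=1 &&\text{on a left machine},\\
&\psi_i=9\kappa q-\nu_i+i\lambda/q, && s_1=3 &&\text{on a right machine}.
\end{aligned}
$$

On each used machine, put $s_0=0$, $V_0=\psi_1/s_1$, $V_q=0$, and

$$
V_i=\kappa(2q-i),\qquad s_{i+1}=s_i+\frac{\psi_{i+1}-\psi_i}{V_i},\qquad i=1,\dots,q-1.
$$

Let $V$ equal $V_{i-1}$ on $[s_{i-1},s_i)$ and vanish from $s_q$ on. Its integral $\Psi$ satisfies $\Psi(s_i)=\psi_i$. We have $2\kappa q\le V_0\le10\kappa q$, and $V_{i-1}-V_i\ge\kappa$ for all $i$. Since $\kappa q\le V_i\le2\kappa q$ for $1\le i<q$, we also have

$$
s_{i+1}-s_i\ge\ell\ \text{ for all } i,\qquad s_{i+1}-s_i\le2\ell\ \text{ for odd }i,\qquad s_q-s_1\le\frac\lambda{\beta q}=\frac{2\beta q\ell}\lambda. \tag{7}
$$

**Edge jobs.** Each edge yields two jobs. Job $e$ joins the odd slots of its ends, and job $\bar e$ joins their mirror slots. Suppose a job joins a left slot with data $(s,\psi)$ to a right slot with data $(s',\psi')$. It receives the weight

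$$
w=\frac{2(\psi-\psi')}{s'-s},
$$

and the processing times $ws$ and $ws'$ on the two machines. Its ratios on these machines are $s$ and $s'$. Its two coefficients in (3) are equal, because

$$
\psi+\frac{ws}2=\psi'+\frac{ws'}2. \tag{8}
$$

Let the edge have size $\nu$. Then $\psi-\psi'=\nu+\zeta$ with $|\zeta|\le\lambda$, and $s'-s=2+\xi$ with $|\xi|\le\lambda/\beta$. Therefore

$$
|w-\nu|=\frac{|2\zeta-\nu\xi|}{2+\xi}\le2\lambda. \tag{9}
$$

The jobs $e$ and $\bar e$ have exactly the same value of $\psi-\psi'$. By (7), their values of $s'-s$ differ by at most $\ell$. This gives the much sharper bound

$$
|w_e-w_{\bar e}|\le\frac{(\beta+2\lambda)\,\ell}{2-\lambda}\le\beta\ell. \tag{10}
$$

**Filler jobs.** For a vertex $v$ with slots $i$ and $i+1$, define the targets

$$
\tau_i=b(v),\qquad\tau_{i+1}=\sum_{e\ni v}w_e-b(v),
$$

where the sum contains only unbarred jobs. All targets are at most $2\beta$ in absolute value. For each slot $i$, add a job of weight $V_{i-1}-V_i-\tau_i\ge1$ with ratio $s_i$ on the machine of that slot.

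Put $Z=500m\kappa^2q^2$, and let every processing time not yet specified be $4Z$. A partition is *legal* if it uses none of these times. On each machine, the fillers weigh at most $V_0$ in total, the eligible edge jobs weigh at most $2\beta q\le\kappa q$, and their ratios are at most 4. A legal partition thus costs at most $4m(11\kappa q)^2\le Z$. All weights are at least $1/2$, so an illegal partition costs at least $2Z$. Every optimal partition is therefore legal.

**The cost of a legal partition.** On a used machine, let $X_i$ be the total weight of the edge jobs assigned to it at slot $i$, minus $\tau_i$. Put $E_i=X_i+\dots+X_q$. By the choice of the fillers, $W_k-V=E_i$ on $[s_{i-1},s_i)$. By (3) and (8), the cost is

$$
Z_0+\frac12\sum_{\text{used machines}}\ \sum_{i=1}^q(s_i-s_{i-1})E_i^2, \tag{11}
$$

where $Z_0\le Z$ is a computable constant that does not depend on the partition. Put $\Delta=\delta mq\ell/32$.

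**Case (a).** Take an orientation without violations. Assign each job $e$ to the machine of the head of its edge, and $\bar e$ to the machine of the tail. Let $v$ own the slots $i$ and $i+1$. At most $\beta$ edges meet $v$, so (9) and (10) give

$$
|X_i|\le2\beta\lambda,\qquad|X_i+X_{i+1}|=\Big|\sum_{e\text{ leaving }v}(w_{\bar e}-w_e)\Big|\le\beta^2\ell.
$$

Hence $|E_i|\le\beta^2q\ell/2=\lambda^2/(4q)$ for odd $i$, and $|E_i|\le3\beta\lambda$ for all $i$. By (7), each machine contributes to the sum in (11) at most

$$
\frac32\Big(\frac{\beta^2q\ell}2\Big)^2+\frac12\cdot\frac{2\beta q\ell}\lambda\,(3\beta\lambda)^2\le10\beta^3\lambda q\ell=\frac{\delta q\ell}{32}.
$$

Thus $\mathrm{OPT}\le Z_0+\Delta$.

**Case (b).** Given a legal partition, direct each edge to the end whose machine processes its unbarred job. If a vertex with odd slot $i$ is violated, then (9) gives $|X_i|\ge1-2\beta\lambda\ge1/2$. Since $X_i=E_i-E_{i+1}$, we have $E_i^2+E_{i+1}^2\ge1/8$. By (7), this vertex contributes at least $\ell/16$ to (11). Different vertices use different terms, and at least $8\delta N\ge\delta mq$ vertices are violated. Thus $\mathrm{OPT}\ge Z_0+2\Delta$.

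**Integer data.** Put $z_0=Z_0+\Delta\le2Z$ and

$$
\gamma=\frac\Delta{2Z}=\frac{\delta\lambda^4}{64000\,\beta^6q^3}.
$$

We have shown that $\mathrm{OPT}\le z_0$ in case (a), and that $\mathrm{OPT}\ge(1+\gamma)z_0$ in case (b).

Multiply all weights and processing times by $S=\lceil24/\gamma\rceil$ and round up. All data were at least $1/2$, so the cost of every schedule is multiplied by a factor between $S^2$ and $S^2(1+\gamma/12)^2\le S^2(1+\gamma/4)$. Let $\hat z=(1+\gamma/4)S^2z_0$. The new optimum is at most $\hat z$ in case (a). In case (b), it exceeds $(1+\gamma/2)\hat z$; this is trivial if $z_0\le0$.

Finally, $q\le8N/m$ gives $\gamma/2\ge c\,\delta^5(m/N)^3$. There are at most $8N+2\beta N$ jobs, and all data are polynomially bounded in $N/\delta$. □

**Theorem 4.1**

*(i) For every fixed $m\ge2$, Rm-TWCT is strongly $\mathcal{NP}$-hard. Under ETH, it cannot be solved in time $2^{o(n)}$, even if all data are polynomially bounded in $n$.*

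*(ii) Under ETH, there are no fixed $m\ge2$ and $\alpha>0$ for which a $(1+\varepsilon)$-approximation scheme runs in time $2^{O(\varepsilon^{-1/3+\alpha})}|I|^{O(1)}$.*

*(iii) Under Gap-ETH, there is an absolute constant $c_0>0$ such that, for every fixed $m\ge2$, no $(1+\varepsilon)$-approximation scheme runs in time $2^{c_0m\varepsilon^{-1/3}}|I|^{O(1)}$.*

*Proof.* We apply Lemma 4.1 and Proposition 4.1, with $N$ a fixed multiple of the number of clauses. Formulas with $N<m$ can be decided by enumeration.

For (i), take $\delta=1/(8N)$. The formula is satisfiable exactly when $\mathrm{OPT}\le\hat z$. The instance has $O(N)$ jobs and data bounded by $N^{O(1)}$.

For (iii), Lemma 4.1 allows a constant $\delta$ that depends only on $\delta_0$. With $\varepsilon=c\,\delta^5(m/N)^3$, a $(1+\varepsilon)$-approximation distinguishes the two cases. Here $m\varepsilon^{-1/3}=(c\,\delta^5)^{-1/3}N$. A sufficiently small $c_0$, independent of $m$, would therefore contradict Gap-ETH.

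For (ii), we may assume $\alpha<1/3$. The PCP theorem of Dinur (2007) maps a formula with $N_0$ clauses, in polynomial time, to one with $N_0(\log N_0)^{O(1)}$ clauses. It preserves satisfiability, and in the image of an unsatisfiable formula every truth assignment falsifies a constant fraction of the clauses. Proceeding as in (iii), we obtain $\varepsilon^{-1/3+\alpha}=O(N^{1-3\alpha})=o(N_0)$. The scheme would then contradict ETH. □

## 5. Conclusions and Future Research

Under Gap-ETH, the exponent in the running time needed to solve $(\mathbf{TR-A})$ within a tolerance $\varepsilon$ is $m\varepsilon^{-1/3}$, up to a factor $O(\log(m/\varepsilon))$. The number of jobs and the magnitude of the data enter only polynomially, which agrees with the experiments of Bülbül and Şen. Strong $\mathcal{NP}$-hardness shows that the pseudo-polynomial size of the formulation does not yield a pseudo-polynomial algorithm, even on two machines, unless $\mathcal P=\mathcal{NP}$. Benders cuts alone cannot attain the optimal rate, although the prices from which they are built lead to an algorithm that attains it up to the logarithmic factor.

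Our algorithm has large constants, and we make no claim about its practical speed. Two questions remain. The first is whether the logarithmic factor can be removed. The second is whether a master problem augmented with the bands and cells of Section 3 can reach the exponent $1/3$ while retaining the practical performance of Benders decomposition.

## Appendix A. Proof of Lemma 3.3

*Proof.* Write $\mathrm{OPT}(X)$ for the optimum on a job set $X$. Deleting jobs from a schedule delays no remaining job. Hence $\sum_i\mathrm{OPT}(X_i)\le\mathrm{OPT}(\bigcup_iX_i)$ for disjoint sets $X_i$.

Put $M=n/\varepsilon$, $\rho=\lceil\varepsilon^{-2}\rceil$, and $\Gamma=M^\rho$. The *class* of job $j$ is $\lfloor\log_Mw_j\rfloor$. For each residue modulo $\rho$, consider the set $X$ of jobs whose classes have that residue. At least one residue satisfies $\mathrm{OPT}(X)\le\varepsilon^2\mathrm{OPT}$. We try every residue and keep the best result.

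Divide $X$ into its classes. Divide $J\setminus X$ into the blocks of $\rho-1$ consecutive classes that lie between the classes of $X$. Call all these sets *groups*. Weights in one group differ by a factor of at most $\Gamma$. Within either family, weights in different groups differ by a factor of more than $M$.

Suppose that each group has been scheduled within a factor $1+O(\varepsilon)$. In each family, concatenate the group schedules on every machine, with heavier groups first. A job $i$ on machine $k$ delays fewer than $n$ jobs of lighter groups, each of weight at most $w_i/M$. It therefore adds at most $\varepsilon w_ip_{ik}$ to the cost, and the concatenation loses a factor of at most $1+\varepsilon$.

For the good residue, this gives partitions of $J\setminus X$ and of $X$ with WSPT costs $z'\le(1+O(\varepsilon))\mathrm{OPT}$ and $z''=O(\varepsilon^2)\mathrm{OPT}$. By (2) and the Cauchy–Schwarz inequality, their union costs

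$$
z'+z''+\sum_k\langle W_k',W_k''\rangle\le z'+z''+2\sqrt{z'z''}\le(1+O(\varepsilon))\mathrm{OPT}.
$$

It remains to normalize a group. Scale its weights into $[1,\Gamma]$, and let $d=\max_j\min_kp_{jk}$, where $j$ ranges over the group. The optimum of the group lies in $[d,n^2\Gamma d]$. Raise every processing time below $\varepsilon d/(n^2\Gamma)$ to that value, and lower every processing time above $8n^2\Gamma d$ to that value. The optimum increases by at most $\varepsilon d$.

A schedule within a factor $(1+\varepsilon)e^\varepsilon<3$ of the modified optimum costs less than $6n^2\Gamma d$, so it uses no lowered processing time. Its true cost is thus at most its modified cost, and it is within a factor $1+O(\varepsilon)$ of the optimum of the group. After rescaling time, the modified instance is normalized with $\Lambda=8n^4\Gamma^2/\varepsilon$. Hence $L=O(\varepsilon^{-2}\log(n/\varepsilon))$. □
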